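# Kardar–Parisi–Zhang Mixing Times for a Temporal Point Process Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point process sampler of Stewart and Sahani (2026) reaches a Poisson target exactly after one sliding window. We ask how long it takes once the counts are capped. For the Poisson distribution with parameter $\Lambda$ truncated to $\{0,\dots,c\}$, the sampler is Erlang's loss system with constant holding times. We show that it mixes in $1+(\Lambda-c)_+^3/(\Lambda\sqrt c)$ windows, up to absolute constant factors, for all $\Lambda$ and $c$. When $\Lambda/c$ is fixed above one, this is the Kardar–Parisi–Zhang scale $c^{3/2}$, whereas the birth-death sampler needs a bounded number of windows. Copies started from all initial states and driven by common randomness coalesce on the same scale. The proof rests on an exact formula for the asymptotic variance of the number of events. The marginal distribution of the count converges on a separate scale of $c$ windows.

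## 1. Introduction

A Monte Carlo sampler becomes useful once it has forgotten where it started. Extending work of Buesing et al. (2011), Stewart and Sahani (2026) represent a sample by the number of points of a temporal point process in a sliding window of length $m$. Points leave the window in their order of arrival, which gives the sampler a form of momentum, and simulations show a benefit in equilibrium. The same mechanism can also copy a pattern of points from one window to the next, because each departure makes room for an arrival. How long does such a pattern survive?

Here, we answer this question for the targets
$$
\pi(y)\propto\frac{\Lambda^y}{y!}\quad(y=0,\dots,c).\tag{1}
$$
Without the cap $c$, the sampler is a Poisson process and forgets its initial state in one window. Our main theorem shows that, with the cap, the number of windows required is of order
$$
1+\frac{(\Lambda-c)_+^3}{\Lambda\sqrt c},
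$$
uniformly over $\Lambda>0$ and $c\ge1$. The cap is therefore harmless whilst $\Lambda\le c+O(\sqrt c)$, and it costs a factor $c^{3/2}$ when $\Lambda=2c$. We also find the asymptotic variance of the number of events exactly.

In queueing terms, this sampler is the $\mathrm{M/D}/c/c$ loss system of Erlang (1917). Its equilibrium count distribution is the same for every service distribution with a given mean (Sevastyanov, 1957). Convergence times for exponential service were found by Fricker et al. (1999). For constant service, Liu and Whitt (2011) showed through a fluid limit that a large overloaded queue with abandonment is nearly periodic. We know of no earlier result giving the time scale on which such periodicity dies out. The Doeblin bound in the revised version of Stewart and Sahani (2026) gives order $e^\Lambda$ windows for (1).

The exponent $3/2$ comes from random growth. Successive points satisfy $t_n=\max(t_{n-1},t_{n-c}+m)+\xi_n$ with independent exponential $\xi_n$, which is last passage percolation on a helix. The closest result is that of Schmid and Sly (2022), who proved that the totally asymmetric exclusion process at fixed density on a ring of $n$ sites mixes in time of order $n^{3/2}$. Scaling limits on the ring have since been constructed by Aggarwal et al. (2026). Those results concern recursions without the delay $m$, and do not cover ours.

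Our proofs are self-contained, but adapt several ideas from that literature. The martingale of Section 3 is the analogue of one used by Dunlap et al. (2023). The form of our variance formula was suggested by diffusion constants on rings (Derrida et al., 1993; Prolhac and Mallick, 2008; Trofimova and Povolotsky, 2020). We trap a process between two stationary ones, as in Balázs et al. (2021), and describe the stationary pair through a queue, as in Ferrari and Martin (2007) and Corwin et al. (2024).

## 2. Preliminaries

The window length only sets the unit of time, so we take $m=\Lambda$ and write $\Delta=m-c$. With constant base intensity, the sampler for (1) then has conditional intensity $1$ whilst its window holds fewer than $c$ points, and $0$ otherwise. The letter $C$ denotes absolute constants that may change between occurrences. For a locally finite set $P$, we write $P(s,t]=\#(P\cap(s,t])$.

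We construct every process from one unit-rate Poisson process $A$ on $\mathbb R$, whose points we call *proposals*. Almost surely, no two proposals are exactly $m$ apart, and $A$ has gaps longer than $m$ arbitrarily far in both directions.

A *run* with capacity $r$ starts from a set $x\subset(-m,0]$ with $\#x\le r$. It accepts a proposal $t>0$ if and only if fewer than $r$ initial or accepted points lie in $(t-m,t)$. Let $T$ be the set of initial and accepted points, and define
$$
N(t)=T(0,t],\quad Q(t)=(T-t)\cap(-m,0],\quad S(t)=\#Q(t),\quad J(t)=r-S(t).
$$
A run with capacity $c$ is the sampler, with Markov state $Q(t)$ and count $S(t)$. Every run is *$r$-admissible*, meaning that any $r+1$ of its points span a length of at least $m$.

Since a long gap empties the window, exactly one subset $T^r$ of $A$ obeys the acceptance rule on the whole line. We call it the *equilibrium run* and mark its associated objects with the superscript $r$.

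The equilibrium runs are nested. Give each proposal $t$ the smallest positive integer *label* not carried by a proposal in $(t-m,t)$. Then a window contains each label at most once, and $T^r$ consists of the proposals with labels at most $r$. In particular, $J^r(t)$ is non-decreasing in $r$.

Let $\nu_r$ be the law of a unit-rate Poisson process on $(-m,0]$ conditioned to have at most $r$ points. Put
$$
w_k=\frac{m^k}{k!},\qquad Z_r=\sum_{k=0}^rw_k,\qquad\theta_r=\frac{Z_{r-1}}{Z_r},\qquad I_r=r-m\theta_r,
$$
with $\theta_0=0$. The following facts are known (Shanbhag and Tambouratzis, 1973; Stewart and Sahani, 2026).

**Lemma 1.** *We have $Q^r(t)\sim\nu_r$, and $-T^r$ has the law of $T^r$. The set $A'=(T^r+m)\cup(A\setminus T^r)$ is a unit-rate Poisson process, and $A'\cap(-\infty,0]$ is independent of $Q^r(0)$.*

*Proof.* Start a run from $\nu_r$, and let $U$ be its set of rejected proposals. Up to time $t$, the Janossy density of $(T,U)$ is $e^{-t}/Z_r$ on pairs with $S\le r$ throughout and $S=r$ on $U$. It is zero elsewhere. The reflection $(T,U)\mapsto(t-m-T,\,t-U)$ reverses the path of $S$, so it preserves this law. The reflected run has initial state $-m-Q(t)$ and proposals $t-(A'\cap(0,t])$. Starting the run in the remote past gives all the claims. $\square$

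It follows that $T^r$ has rate $\theta_r$, which is strictly increasing in $r$, and that $E(J^r)=I_r$.

For $r<m$, the probabilities $p_i=\operatorname{pr}(J^r=i)$ satisfy $mp_{i+1}=(r-i)p_i$. Thus $J^r$ is stochastically dominated by a geometric variable with ratio $r/m$. Multiplying the recursion by $i+1$ and summing gives
$$
I_r=\frac{r}{m-r}-\frac{E\{J^r(J^r+1)\}}{m-r},\qquad 0\le E\{J^r(J^r+1)\}\le\frac{2rm}{(m-r)^2}.\tag{2}
$$

Finally, we define the *cover* of a run at time $t$. Let $u_1$ be its last rejected proposal in $(0,t]$, let $u_{i+1}$ be its last rejected proposal in $(0,u_i-m]$, and stop when there is none. The cover consists of the disjoint intervals $(u_i-m,u_i]$, and $\kappa(t)$ denotes their number. Each holds exactly $r$ points of the run, and every proposal in $(0,t]$ outside them is accepted. Covers play the role of last passage geodesics.

## 3. The variance of the event count

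All runs in this section have capacity $c$. A *backward run* $\bar T$ is the mirror image of a run, driven by the same proposals. It starts at a time $t$ from the points $t+y$, where $y\subset(0,m)$ and $\#y\le c$. It accepts a proposal $u<t$ if fewer than $c$ of its points lie in $(u,u+m)$. Its state is $\bar Q(u)=(\bar T-u)\cap(0,m)$. The conflict between a forward state $x$ and a backward state $y$ is
$$
D(x,y)=\max_{0\le s\le m}\bigl\{x(s-m,0]+y(0,s]-c\bigr\}_+ .
$$

**Lemma 2.** *For a run from time $0$ and a backward run from time $t\notin A$, the quantity*
$$
T(0,u]+\bar T(u,t]-D\{Q(u),\bar Q(u)\}
$$
*is the same for all $u\in[0,t]\setminus A$.*

*Proof.* For a finite set $P$, let $\alpha(P)$ be the largest size of a $c$-admissible subset. Scanning $P$ from the left and keeping each point whenever possible attains $\alpha(P)$, a familiar fact in interval scheduling. Indeed, the scan keeps $c$ points in each interval of its cover and every point outside, and no admissible subset does better. The same holds for the scan from the right. Deleting points rejected by either scan therefore leaves $\alpha$ unchanged.

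Take $P=Q(0)\cup(A\cap(0,t])\cup\{t+\bar Q(t)\}$, and let $P_1=T\cap(-m,u]$ and $P_2=\bar T\cap(u,t+m)$. Two successive deletions give $\alpha(P)=\alpha(P_1\cup P_2)$.

At least $D=D\{Q(u),\bar Q(u)\}$ points must be removed to make $P_1\cup P_2$ admissible. Removing the last $D$ points of $P_1$ suffices, because a window that still meets both sets has lost all $D$ points. Hence $\alpha(P)=\#P_1+\#P_2-D$, and the quantity in the lemma equals $\alpha(P)-\#Q(0)-\#\bar Q(t)$. $\square$

Define $\psi(x)=E\{D(x,-Y)\}$ with $Y\sim\nu_c$. Apply Lemma 2 at $u=0$ and $u=t$ to the backward equilibrium run, whose state at $t$ is independent of $Q(t)$. For every initial state $x$, we obtain
$$
E_x[N(t)-\psi\{Q(t)\}]=\theta_ct-\psi(x).\tag{3}
$$
Therefore
$$
M(t)=N(t)-\theta_ct-\psi\{Q(t)\}+\psi\{Q(0)\}
$$
is a martingale. In equilibrium it has stationary increments, so $E\{M(t)^2\}=\sigma^2t$ for some $\sigma^2$. As $\psi$ is bounded, $\sigma^2=\lim_{t\to\infty}\operatorname{var}\{N^c(t)\}/t$.

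The count $x(s-m,0]$ exceeds $c(1-s/m)$ by at most $\#x$ times the Kolmogorov–Smirnov distance of $x$ from the uniform distribution. The same holds for $y(0,s]$ and $cs/m$. The Dvoretzky–Kiefer–Wolfowitz inequality thus gives
$$
E\{\psi(X)^2\}\le Cc\qquad(X\sim\nu_c).\tag{4}
$$

**Theorem 1.** *For all $m>0$ and $c\ge1$,*
$$
\sigma^2=\sum_{r=1}^c\frac{Z_{c+r}Z_{c-r}}{Z_c^2}\,(2\theta_c-\theta_{c+r}-\theta_{c-r}).\tag{5}
$$
*If $\Delta\ge2\sqrt c$, then $\sigma^2\le Cc^{3/2}/\Delta^3$. If $c\to\infty$ and $\Delta/\sqrt c\to\infty$, then $\sigma^2\sim\Gamma(3/2)\,c^{3/2}/\Delta^3$.*

*Proof.* Work in equilibrium. Just after an acceptance, the state is distributed as $X'\cup\{0\}$ with $X'\sim\nu_{c-1}$. Put $\psi_0=E\{\psi(X)\}$ and $\psi_1=E\{\psi(X'\cup\{0\})\}$.

Write $N(t)^2=N(t)+2\sum_{s\in T\cap(0,t]}T(s,t]$, and apply (3) at each acceptance time. This gives
$$
E\{N(t)^2\}=\theta_ct+\theta_c^2t^2-2\theta_c\psi_1t+2E[N(t)\psi\{Q(t)\}].
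$$
Since $\operatorname{var}\{N(t)\}=O(t)$, the last expectation is $\theta_c\psi_0t+O(\sqrt t)$. Hence
$$
\sigma^2=\theta_c(1+2\psi_0-2\psi_1).\tag{6}
$$

Suppose that $x$ and $y$ consist of $a$ and $b$ independent uniform points. Then $s\mapsto x(s-m,0]+y(0,s]$ is a uniformly chosen path from $a$ to $b$ with $a$ down-steps and $b$ up-steps. By the reflection principle, it reaches a level $k\ge\max(a,b)$ with probability
$$
\binom{a+b}{k}\Big/\binom{a+b}{a}=\frac{w_kw_{a+b-k}}{w_aw_b},
$$
where $w_l=0$ for $l<0$. Counting the allowed pairs $(a,b)$ with $a+b=k+l$ yields
$$
Z_c^2\psi_0=\sum_{k>c,\;l\ge0}(2c+1-k-l)_+w_kw_l,\qquad
Z_{c-1}Z_c\psi_1=\sum_{k\ge c,\;l\ge0}(2c-k-l)_+w_kw_l .
$$

Now let
$$
F=\sum_{k,l\ge0}(2c+1-k-l)_+w_kw_l=\sum_{r=-c}^cZ_{c+r}Z_{c-r}.
$$
Separating the terms with $k,l\le c$ gives $F=Z_c^2(1+2I_c+2\psi_0)$. Differentiating in $m$ and separating the terms with $k,l<c$ gives
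$$
\tfrac12F'=\sum_{k,l\ge0}(2c-k-l)_+w_kw_l=2Z_{c-1}Z_c(I_c+\psi_1).
$$
Substitution in (6) shows that $\sigma^2=(2\theta_cF-F')/(2Z_c^2)$. Since $Z_k'=\theta_kZ_k$, this is (5). The two estimates are derived from (5) in Appendix A.1. $\square$

Applying Theorem 1 and (4) with any capacity $r\ge1$ such that $m-r\ge2\sqrt r$, we find
$$
\operatorname{var}\{N^r(t)\}\le C\Bigl\{r+\frac{r^{3/2}t}{(m-r)^3}\Bigr\}\qquad(t\ge0).\tag{7}
$$

## 4. Mixing of the point process sampler

Define
$$
\delta(t)=\sup_x\|\operatorname{pr}_x\{Q(t)\in\cdot\,\}-\nu_c\|_{\mathrm{TV}},\qquad t_{\mathrm{mix}}=\inf\{t:\delta(t)\le1/4\}.
$$
The downward jumps of $S$ during $(t,t+m]$ determine $Q(t)$. Thus $\delta(t)$ is also the worst-case distance of the output $(S(u))_{u\ge t}$ from its equilibrium law, and $t_{\mathrm{mix}}$ is the burn-in time of the sampler.

Let $\tau$ be the first time at which all runs with capacity $c$ have the same state. It is measurable, since a run's decisions depend on $x$ only through the finitely many counts $x(u-m,0]$ at proposals $u\in(0,m]$.

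**Theorem 2.** *There is an absolute constant $C$ such that, for all $m>0$ and $c\ge1$,*
$$
\frac1C\Bigl(m+\frac{\Delta_+^3}{\sqrt c}\Bigr)\le t_{\mathrm{mix}}\le4E(\tau)\le C\Bigl(m+\frac{\Delta_+^3}{\sqrt c}\Bigr).
$$

*Proof.* The middle inequality follows from $\delta(t)\le\operatorname{pr}(\tau>t)$.

*The lower bound.* An initial point at $0$ stays in the window until time $m$, so $t_{\mathrm{mix}}\ge m$. This suffices when $\Delta<2\sqrt c$. Suppose then that $\Delta\ge2\sqrt c$, so that $I_c\le\sqrt c/2$ by (2). By Theorem 1, it is enough to prove $\sigma^2t_{\mathrm{mix}}\ge c/C$. We work in equilibrium and use the standard bound $\delta(t)\le2^{-k}$ for $t>kt_{\mathrm{mix}}$.

Reversibility supplies a slowly changing function of the state. Put
$$
\phi(x)=\psi(x)+\psi(-m-x)+c-\#x\ge0 .
$$
Let $\tilde M$ be the value of $M(t)$ computed from the reflected run $t-m-T^c$. Reflection replaces $N(t)$ by $N(t)-S(t)+S(0)$, and it exchanges and mirrors the two end states. Hence $\tilde M-M(t)=\phi\{Q(t)\}-\phi\{Q(0)\}$. By Lemma 1, $\tilde M$ has the law of $M(t)$, so
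$$
E\bigl([\phi\{Q(t)\}-\phi\{Q(0)\}]^2\bigr)\le4\sigma^2t.\tag{8}
$$

Let $X\sim\nu_c$. By (4), there is an absolute $K$ with $\operatorname{pr}\{\phi(X)\le K\sqrt c\}\ge1/2$. Taking $s=m/2$ in the definition of $D$ gives
$$
\phi(x)\ge x(-m/2,0]-(c+I_c)/2 .
$$
We have $\#X\ge c-\sqrt c$ with probability at least $1/2$, and $X(-m/2,0]$ is conditionally binomial with success probability $1/2$. The central limit theorem therefore provides absolute constants $p_1>0$ and $c_1$ such that $\operatorname{pr}\{\phi(X)\ge(K+1)\sqrt c\}\ge p_1$ for $c\ge c_1$. Whenever $\delta(t)\le p_1/2$, the left side of (8) is then at least $cp_1/4$. This proves the lower bound for $c\ge c_1$.

For $c<c_1$, we use the fact that $N$ is integer-valued. Let $e(v)$ be the complex number of modulus one whose argument is $v$ full turns, and put $g(x)=e\{\psi(x)\}$. Since $1/\theta_c\le1+m\le2t_{\mathrm{mix}}$, some $t\in(3t_{\mathrm{mix}},5t_{\mathrm{mix}}]$ makes $\theta_ct-1/2$ an integer. At this time $\delta(t)\le1/8$, so
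$$
-\tfrac14\le\operatorname{Re}E\bigl[g\{Q(t)\}\overline{g\{Q(0)\}}\bigr]=-\operatorname{Re}E[e\{-M(t)\}]\le-1+20\sigma^2t .
$$
Thus $\sigma^2t_{\mathrm{mix}}\ge3/400$, which completes the lower bound.

*The upper bound.* It suffices to find $t_0\le C(m+\Delta_+^3/\sqrt c)$ with $\operatorname{pr}(\tau\le t_0)\ge1/C$, because disjoint time intervals give independent attempts at coalescence. Set $h=\lceil70\sqrt c\,\rceil$ and $j=2h+2\le144\sqrt c$.

Suppose first that $\Delta<2j$. If $A\cap(0,2m]$ is $c$-admissible, every run accepts every proposal in $(m,2m]$, and $\tau\le2m$. The probability of this event decreases with $m$, so we may take $m=c+288\sqrt c$. It is then positive for each $c$. By Donsker's theorem, its lower limit as $c\to\infty$ is at least the probability that every unit-length increment of a Brownian motion on $[0,2]$ is below $-288$. That probability is positive, so $t_0=2m$ will do.

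Now suppose that $\Delta\ge2j$. We use two lemmas, proved in Appendices A.2 and A.3. The first traps all runs between two equilibrium runs. It is stated for general $h$ because we use it again in Section 5.

**Lemma 3.** *Let $h\ge70\sqrt c$ be an integer, let $j=2h+2\le\Delta/2$, and let $t\ge2m$. Outside an event of probability at most $C\Delta^3/(ht)$, determined by $A\cap(-\infty,t]$, every run with capacity $c$ satisfies*
$$
J^{c-j}(t)\le J(t)\le J^{c+j}(t),\qquad Q^{c-j}(t)\subseteq Q(t)\subseteq Q^{c+j}(t).
$$
*The relations involving $c-j$ are omitted if $j\ge c$.*

The second says that the two trapping runs have a fair chance of agreeing on a third of the window. Define the profile of a state by $H_x(s)=x(s-m,0]-c(1-s/m)$ for $0\le s\le m$, and let $L=[m/3,2m/3]$.

**Lemma 4.** *There are absolute constants $c_0$ and $p_0>0$ with the following property. If $c\ge c_0$ and $j=2\lceil70\sqrt c\,\rceil+2\le\Delta/2$, then $j<c$ and, with probability at least $p_0$, the state $z=Q^{c+j}(t)$ has the same points as $Q^{c-j}(t)$ in $(-2m/3,-m/3]$ and satisfies*
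$$
H_z(m/2)\ge4j,\qquad H_z(s)\le2j\quad(s\notin L).
$$

Take $t=2m+K_0\Delta^3/\sqrt c$, with $K_0$ a large absolute constant. Let $\mathcal X$ be the set of states at time $t$ of all runs from time $0$. Let $\mathcal Y$ be the set of states at time $t$ of all backward runs from time $2t$. We claim that, with probability at least $1/C$, there are functions $D_1$ and $D_2$ such that
$$
D(x,y)=D_1(x)+D_2(y)\qquad(x\in\mathcal X,\ y\in\mathcal Y).\tag{9}
$$

Let $c\ge c_0$. For large $K_0$, the conclusions of both lemmas hold with probability at least $p_0/2$. For each $x\in\mathcal X$, the difference $H_z(s)-H_x(s)=(z\setminus x)(s-m,0]$ is then constant on $L$. It lies in $[0,2j]$ for all $s$, since the points of $z\setminus x$ carry distinct labels in $(c-j,c+j]$. Consequently
$$
H_x(m/2)\ge2j\ge H_x(s)\qquad(s\notin L).
$$
The mirror event depends only on proposals after $t$, so it is independent and equally likely. On it, the profiles $\bar H_y(s)=y(0,s]-cs/m$ of the states $y\in\mathcal Y$ have the same properties. When both events occur,
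$$
D(x,y)=\max_{s\in L}\{H_x(s)+\bar H_y(s)\}.
$$
On $L$, changing $x$ or $y$ only shifts its profile by a constant, and (9) follows.

Let $c<c_0$. With probability at least $2^{-c-j}$, the state $Q^{c+j}(t)$ lies in $(-m,-m/2)$. For large $K_0$, Lemma 3 shows that every $x\in\mathcal X$ does so with at least half that probability. Independently, and with the same probability, every $y\in\mathcal Y$ lies in $(m/2,m)$. Then $D$ vanishes on $\mathcal X\times\mathcal Y$, which again gives (9).

It remains to show that (9) forces coalescence. Take a run from $x_0$ at time $0$ and a backward run from $y_0$ at time $2t$. By Lemma 2,
$$
D\{Q(2t),y_0\}=T(t,2t]-\bar T(t,2t]+D\{Q(t),\bar Q(t)\}.
$$
Under (9), the right side is a function of $x_0$ plus a function of $y_0$. The left side vanishes for $y_0=\varnothing$, so the function of $x_0$ is constant. Thus $D\{Q(2t),y_0\}$ does not depend on $x_0$, for any $y_0$.

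These values determine the state. If $y_0$ consists of $c$ points in a sufficiently short interval $(s,s+\varepsilon)$, then $D(x,y_0)=x(s-m,0]$. Hence $Q(2t)$ does not depend on $x_0$, and we may take $t_0=2t$. $\square$

**Example 1 (A single binary unit).** For $c=1$, the sampler is a renewal process with dead time $m$, as in the neurons of Buesing et al. (2011). Formula (5) reduces to the renewal value $(1+m)^{-3}$, and mixing takes order $1+m^2$ windows. For $c=2$, it gives
$$
\sigma^2=\frac{1+3m+2m^2+m^3/3}{(1+m+m^2/2)^3}.
$$

**Example 2 (A shared cap).** Let $\pi(y)\propto\prod_{i=1}^d\Lambda_i^{y_i}/y_i!$ on $\{y\in\mathbb Z_{\ge0}^d:\sum_iy_i\le c\}$. The multivariate sampler is the univariate sampler with $\Lambda=\sum_i\Lambda_i$, with its points assigned independently to components. Theorem 2 applies unchanged in every dimension.

## 5. Properties of the count process

Throughout this section, we fix $\rho>1$, set $m=\rho c$, and let $c\to\infty$.

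### 5.1. Marginal convergence

A single count carries less information than a trajectory, so it may reach equilibrium sooner. The following result, proved in Appendix A.4, locates its convergence on the scale of $c$ windows.

**Proposition 1.** *Let $k=k(c)$ be non-negative integers. If $k/c\to\infty$, then*
$$
\sup_x\sup_{t\ge km}\|\operatorname{pr}_x\{S(t)\in\cdot\,\}-\pi\|_{\mathrm{TV}}\to0 .
$$
*If $k/c\to0$, there are times $t_c\in[km,(k+1)m]$ with $\operatorname{pr}_\varnothing\{S(t_c)=c\}\to0$, although $\pi(c)\ge1-1/\rho$.*

Thus, for $o(c)$ windows, a sampler started empty has a phase in each window at which it almost never reports the mode of its target.

### 5.2. Comparison with birth-death processes

The birth-death sampler for (1) has birth rate $1$ below $c$ and death rate $y/m$. Its drift below $c$ is at least $1-1/\rho$, so it reaches $c$ from $0$ in mean time at most $m/(\rho-1)$. Under the monotone coupling, all copies have met by then. It therefore mixes within $4/(\rho-1)$ windows.

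In equilibrium, both samplers make $2m\theta_c$ jumps per window on average, so windows are a fair unit of cost. The point process sampler is slower by a factor of order $c^{3/2}$ for trajectories, and of order $c$ for a single count.

## 6. Discussion

The regularity of the sampler and its slow start are closely linked. By Theorem 1, the Fano factor $\sigma^2/\theta_c$ of its event count is asymptotic to $\Gamma(3/2)\,m\sqrt c/\Delta^3$ when $c$ and $\Delta/\sqrt c$ are large. By Theorem 2, its mixing time in windows has the order of the reciprocal of that factor. This is compatible with the gains reported by Stewart and Sahani (2026), since effective sample size describes time averages in equilibrium.

We have not optimized the constants, nor found the limiting shape of $\delta(t)$. Our proofs also rely on the intensity taking only two values, because this makes the sampler the solution of a scheduling problem. Whether the exponent $3/2$ persists under a soft cap, such as a relative refractory period, remains open.

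## Appendix A. Proofs

### A.1. Proof of the estimates in Theorem 1

Let $\Delta\ge2\sqrt c$, and write the $r$th term of (5) as $a_rb_r$, where
$$
a_r=\prod_{i=1}^r\frac{\theta_{c-r+i}}{\theta_{c+i}},\qquad b_r=\frac{I_{c+r}+I_{c-r}-2I_c}{m}.
$$
We have $m\theta_k\le k$ and $m\theta_{c+i}\ge m\theta_c\ge c-\sqrt c/2$. Hence
$$
a_r\le\exp\{-r(r-1)/(2c)+r/\sqrt c\}.
$$

For $r\le\Delta/2$, the function $k\mapsto k/(m-k)$ has second difference $2r^2m/\{\Delta(\Delta^2-r^2)\}$ at centre $c$ and step $r$. By (2), $|b_r|\le C(r^2+c)/\Delta^3$.

For $r>\Delta/2$, both $\theta_c-\theta_{c-r}$ and $\theta_{c+r}-\theta_c$ lie between $0$ and $(r+c/\Delta)/m\le2r/c$. Hence $|b_r|\le16r^4/(c\Delta^3)$. Summing these bounds gives $\sigma^2\le Cc^{3/2}/\Delta^3$.

Now let $c\to\infty$ and $\Delta/\sqrt c\to\infty$, so that $m/\Delta^2\to0$. Fix $K$ and consider $|k-c|\le K\sqrt c$. For $J=J^k$, multiplying the recursion preceding (2) by $(i+1)(i+2)$ and summing gives
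$$
(m-k)E\{J(J+1)\}=2k(1+I_k)-E\{J(J+1)(J+2)\}.
$$
Geometric domination bounds the last expectation by $6km^2/(m-k)^3$. Together with (2), this shows that, uniformly in $k$,
$$
I_k=\frac{k}{m-k}-\{1+o(1)\}\frac{2cm}{\Delta^3}.
$$
Thus $b_r=\{2r^2+o(c)\}/\Delta^3$ uniformly for $r\le K\sqrt c$. In the same range, $m\theta_k=k-o(\sqrt c)$ gives $a_r=\exp\{-r^2/c+o(1)\}$. The preceding bounds justify dominated convergence, and so
$$
\frac{\Delta^3\sigma^2}{c^{3/2}}\to\int_0^\infty2u^2e^{-u^2}\,\mathrm du=\Gamma(3/2).\qquad\square
$$

### A.2. Proof of Lemma 3

Take any two runs $T$ and $T'$ with capacities $r<r'$, and mark the objects of $T'$ with primes. We first prove two deterministic statements:

(i) $\kappa'(t)\le\kappa(t)+1$ for $t\ge0$;

(ii) if $t\ge m$ and $J(t)>J'(t)$, then $\kappa(t)\le\kappa'(t-m)+1$.

Group the intervals of the two covers at time $t$ into *clusters*, the connected components under intersection. All intervals have the same length, and those of one cover are disjoint. The intervals of a cluster therefore alternate between the covers, so their numbers $k$ and $k'$ differ by at most one. At most one cluster is not contained in $(0,t]$, namely one containing $0$.

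Let $B\subseteq(0,t]$ be the union of a cluster. Let $b$ and $b'$ count the proposals in $B$ outside the respective covers. Admissibility gives
$$
\#(T\cap B)=rk+b\le rk'+b',\qquad\#(T'\cap B)=r'k'+b'\le r'k+b .
$$
Adding gives $(r'-r)(k'-k)\le0$. Summing over clusters proves (i).

For (ii), replace the second cover by the interval $(t-m,t]$ together with the cover of $T'$ at time $t-m$. Consider the cluster containing $(t-m,t]$. This interval comes last, so $k\le k'$. If the union $B$ of the cluster were contained in $(0,t]$, we would have
$$
rk+b\le rk'+b'-J(t),\qquad r'k'+b'-J'(t)\le r'k+b .
$$
Adding would give $(r'-r)(k'-k)+J(t)-J'(t)\le0$, a contradiction. Hence $B$ contains $[0,t]$. The cluster then includes every interval, and $k\le k'$ is (ii).

Let $n_p(t)$ count the proposals in $(0,t]$ with label $p$. These are rejected by $T^{p-1}$, so they lie in distinct intervals of its cover. Each interval in the cover of $T^p$ contains label $p$, and all but at most one of those intervals lie in $(0,t]$. Therefore
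$$
\kappa^p(t)-1\le n_p(t)\le\kappa^{p-1}(t).
$$

Take $r'=r+j$, with $r=c$ or $r=c-j$. Suppose that some pair of runs has $J(u)>J'(u)$ at some $u\in[t-m,t]$. For all labels $p,q\in[r+2,r'-1]$, statements (i) and (ii) give
$$
n_p(t)-1\le n_p(u)\le\kappa^{p-1}(u)\le\kappa(u)+1\le\kappa'(u-m)+2\le\kappa^q(u-m)+3\le n_q(t)+4 .
$$
With $a=r+1$, it follows that
$$
G=2N^{a+h}(t)-N^a(t)-N^{a+2h}(t)=\sum_{p=a+1}^{a+h}\{n_p(t)-n_{p+h}(t)\}\le5h .
$$

The variable $G$ involves only equilibrium runs, so we can bound the probability of this event. Our assumptions give $4h\le m-a\le2\Delta$ and $32(a+2h)\le64c+64h\le h^2$. By (2),
$$
E(G)=\frac tm(I_a-2I_{a+h}+I_{a+2h})\ge\frac{\{2h^2-32(a+2h)\}t}{(m-a)^3}\ge\frac{h^2t}{8\Delta^3}.
$$
Put $K=ht/\Delta^3$, so that $E(G)\ge Kh/8$. Each capacity $k$ appearing in $G$ satisfies $k\le h^2$ and $m-k\ge\Delta/2\ge2\sqrt k$. Hence (7) gives $\operatorname{var}(G)\le Ch^2(1+K)$. For $K\ge80$, Chebyshev's inequality yields $\operatorname{pr}(G\le5h)\le C/K$. For $K<80$, that bound is trivial.

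Outside the one or two events $\{G\le5h\}$, we therefore have $J\le J'$ on $[t-m,t]$ for all the relevant pairs of runs. A proposal $u\in(t-m,t]$ accepted by $T$ and rejected by $T'$ would give $J(u-)>0=J'(u-)$, because $u-m$ is positive and is not a proposal. Thus $Q(t)\subseteq Q'(t)$ as well. $\square$

### A.3. Proof of Lemma 4

By stationarity, take $t=0$. Choose $c_0$ large enough that $2j<c$. Write
$$
r=c-j,\qquad T'=T^{c+j},\qquad U=A\setminus T',\qquad A'=(T'+m)\cup U .
$$
Let $W$ be the equilibrium run with capacity $r$ driven by $A'$. By Lemma 1, the sets $z=T'\cap(-m,0]$ and $v=W\cap(-m,0]$ are independent, with laws $\nu_{c+j}$ and $\nu_{c-j}$.

We identify sets with their right-continuous counting functions, which are defined up to additive constants. We claim that $T^r$ has counting function
$$
V(t)=\inf_{s\le t}\{W(s)+T'(s,t]\}.\tag{10}
$$
The infimum is finite by the ergodic theorem, as $\theta_{c-j}<\theta_{c+j}$. The function $V$ is integer-valued, non-decreasing and right-continuous.

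Amongst such functions, $T^r$ is characterized by the equation
$$
V(t)=\inf_{u\le t}\{V(u-m)+r+A(u,t]\}\qquad(t\in\mathbb R).\tag{11}
$$
Indeed, $T^r$ satisfies (11), with the infimum attained at its last rejected proposal. Conversely, (11) implies that $V(t)-V(t-m)\le r$ and that $V-A$ is non-increasing. So $V$ counts an $r$-admissible subset of $A$. If it omits a proposal $t$, then $V-A$ decreases at $t$, so the infimum is attained at $u=t$ and the window is full. This is the acceptance rule.

To verify (11) for (10), we use an identity of the kind underlying the interchangeability of queues in tandem (Tsoucas and Walrand, 1987):
$$
\min_{u\in[s,t]}\{T'(s-m,u-m]+A(u,t]\}=\min_{u\in[s,t]}\{A'(s,u]+T'(u,t]\}.
$$
To prove it, write $J'=J^{c+j}$ and subtract $T'(s,t]-J'(s)$ from both sides. They become
$$
\min_u\{J'(u)+U(u,t]\}\qquad\text{and}\qquad\min_u\{J'(u)+U(s,u]\}.
$$
These coincide if $U(s,t]=0$. Otherwise both are zero: the first at the last rejection in $(s,t]$, and the second just before the first rejection.

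Using this identity, and then (11) for $W$ and $A'$, we obtain
$$
\begin{aligned}
\inf_{u\le t}\{V(u-m)+r+A(u,t]\}
&=\inf_{s\le u\le t}\{W(s-m)+r+T'(s-m,u-m]+A(u,t]\}\\
&=\inf_{s\le u\le t}\{W(s-m)+r+A'(s,u]+T'(u,t]\}\\
&=\inf_{u\le t}\{W(u)+T'(u,t]\}=V(t).
\end{aligned}
$$
This proves the claim. Hence $T'\setminus T^r$ has counting function $\sup_{s\le t}\{T'(s)-W(s)\}$. It has no points in $(-2m/3,-m/3]$ provided that
$$
z(-m,s-m]\le v(-m,s-m]\qquad(s\in L).\tag{12}
$$

By (2), both $I_{c+j}$ and $I_{c-j}$ are at most $(c+j)/j\le j/2$. With probability at least $1/4$, we therefore have $c\le\#z\le c+j$ and $c-2j\le\#v\le c-j$. Given such counts, the points are independent and uniform. Define
$$
\chi_1(u)=(1-6|u-1/2|)_+,\qquad\chi_2(u)=\min(1,3u,3-3u),
$$
and consider the event that, for all $s\in[0,m]$,
$$
\bigl|z(-m,s-m]-(\#z)s/m+5j\chi_1(s/m)\bigr|\le j,\qquad
\bigl|v(-m,s-m]-(\#v)s/m-5j\chi_2(s/m)\bigr|\le j .
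$$
As $c\to\infty$, both counts are asymptotic to $c$, and $j/\sqrt c\to140$. The uniform empirical process converges to the Brownian bridge, whose support contains every continuous function vanishing at $0$ and $1$. For large $c_0$, the conditional probability of the event is thus bounded below by an absolute constant.

On this event, $H_z(m/2)\ge4j$, and $H_z\le2j$ outside $L$. For $s\in L$, we also have
$$
z(-m,s-m]\le cs/m+2j\le v(-m,s-m],
$$
which gives (12). $\square$

### A.4. Proof of Proposition 1

Suppose that $k/c\to\infty$. Fix a small $\varepsilon>0$ and apply Lemma 3 with $h=\lfloor\varepsilon c\rfloor$. Its hypotheses hold for large $c$, with $j<c$, and the exceptional probability tends to zero uniformly in $t\ge km$. Outside the exceptional event, both $J(t)$ and $J^c(t)$ lie between $J^{c-j}(t)$ and $J^{c+j}(t)$. The last two variables are always ordered and are integer-valued, so
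$$
\operatorname{pr}_x\{S(t)\ne S^c(t)\}\le o(1)+I_{c+j}-I_{c-j}.
$$
By (2), the right side tends to
$$
\frac{1+2\varepsilon}{\rho-1-2\varepsilon}-\frac{1-2\varepsilon}{\rho-1+2\varepsilon}.
$$
Letting $\varepsilon\downarrow0$ proves the first claim.

Suppose now that $k/c\to0$, and start the run empty. Fix a small $\varepsilon>0$, and put $r=\lfloor(1-\varepsilon)m\rfloor>c$ and $t=km+c$. Let the cover at time $t$ have $\kappa$ intervals and leave $b$ proposals in $(0,t]$ uncovered. Then $N(t)=c\kappa+b$ and $N^r(t)\le r\kappa+b$. Separating the cases $\kappa>k$ and $\kappa\le k$, and using $N(km)\le kc$, gives
$$
N(t)-N(km)\ge\min\{c,\;N^r(t)-kr\}.
$$
By (2), $N^r(t)-kr$ has mean $\theta_rc-kI_r=\{1-\varepsilon+o(1)\}c$. By (7), its variance is $O(c)$. Therefore
$$
\int_{km}^{km+c}\operatorname{pr}_\varnothing\{S(u)<c\}\,\mathrm du=E\{N(t)-N(km)\}\ge\{1-\varepsilon-o(1)\}c .
$$
As $\varepsilon$ is arbitrary, the required times $t_c$ exist. Finally, $\pi(c)=1-\theta_c\ge1-c/m$. $\square$
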